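# Policy Reciprocity under Mismatched Observations: From Exponential to Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy reciprocity (PR) lets agents that observe different coordinates of a global state learn from one another. We show that it can save exponentially many samples, and we determine how many agents this takes. Consider an arbitrary episodic Markov decision process with $S$ known vector-valued states, $A$ actions and horizon $H$. Each agent acts in its own copy and permanently sees a random set of coordinates, each with conditional probability at least $p\le 1/2$. Alone, an agent may need $2^{\Omega(H)}$ episodes. We give a protocol in which every agent plays one episode, on behalf of an agent that sees less. With $\tilde O(S^{\log_2(1/p)}\,\mathrm{poly}(S,A,H)/\varepsilon^2)$ agents, the learned policies are on average $\varepsilon$-optimal for the agents' own observations. The bound is independent of the state dimension, and no agent needs to be able to identify the state. Conversely, $S^{\log_2(1/p)}/4$ agents may need exponentially many episodes under any protocol. A second algorithm achieves polynomial sample complexity with two planning calls per agent.

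## I. Introduction

Reinforcement learning (RL) agents that face the same environment can pool their experience. When they all observe the state, the usual gain is a linear speedup: $N$ agents divide the work of one [3]. In practice, agents often carry different sensors, and each sees only part of the state.

Wang et al. [1] proposed policy reciprocity for this situation. Each agent observes the global state through a matrix that selects some coordinates. It borrows values from adjacent states of other agents, with weights that decay exponentially in an $\ell_0$ distance. The aim is to reduce sample complexity, but the analysis is asymptotic. It leaves open whether agents with mismatched observations can learn together what none of them can learn alone.

There are two obstacles. Each agent faces a general partially observable Markov decision process (POMDP), and observations from separate episodes cannot be joined into a full state. Moreover, an agent's policy depends on what it sees. The agents that could observe a hidden mechanism may therefore never visit it.

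In this paper, we overcome both obstacles by having agents execute one another's policies. An agent ignores a few of its coordinates, acts as an agent without them would, and reports everything it saw. A signed sum over adjacent states then turns these reports into unbiased information about the global state.

### A. Main Contributions

First, we prove that a population with diverse observations learns near-optimal history-dependent policies in every finite MDP from polynomially many episodes in total (Theorem 1). We assume nothing about the dynamics, and the algorithm does not need to know the distribution of the observation matrices. To our knowledge, this is the first such guarantee in which each agent's own POMDP may be exponentially hard and the state is never disclosed.

Second, we prove that the number of agents required is $S^{\log_2(1/p)+O(1)}$, up to factors polynomial in $A$, $H$ and $1/\varepsilon$ (Theorem 2 and Corollary 1). Below this threshold, exponentially many episodes are necessary. Above it, one episode per agent suffices.

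Third, we reduce learning to planning (Theorem 3). The agents share one table of signed counts, and each calls a planner twice on a known model.

## II. Related Works

### A. Sharing across Agents

PR [1] builds on the consensus updates of QD-learning [2]. We take from [1] its observation matrices and the exponential form of its adjacency weights, but use none of its theorems. Federated RL can profit from diverse behavior policies [3] or diverse rewards [4] when states are fully observed. Huang et al. [5] study multi-task POMDPs, including tasks with a common transition kernel. They assume that each task is well conditioned, so each is already learnable by itself.

### B. Partially Observable Reinforcement Learning

General POMDPs require exponentially many episodes [6]. Polynomial bounds are known when observations are revealing, meaning that they stably determine the state distribution [7]. They are also known when the learner receives, after each episode, the states [8] or repeated observations that distinguish them [9]. None of these conditions need hold for any agent here. Shi et al. [10] show that querying fewer than all coordinates does not remove the exponential barrier.

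Our lower bound uses a combination lock, as in [6], [10]. Algorithm 1 uses the optimistic maximum likelihood method of [7], and Algorithm 2 uses count-based bonuses, as in [8].

### C. Population Recovery

Lossy population recovery estimates a distribution from samples with randomly erased coordinates [11]–[13]. There the erasures are independent of the sample. Here the erased set determines the policy, and hence the distribution being sampled. Lemma 2 handles this dependence. It uses an expansion over subsets of differing coordinates that also appears in De, Saks and Tang [14]. The induction in Lemma 1 is in the style of Kane and Tao [15].

## III. Policy Reciprocity with Mismatched Observations

### A. Background

We consider an episodic MDP with a known set $\mathcal S\subset\mathbb R^d$ of $S\ge2$ global states, $A$ actions, and known rewards $r_h(s,a)\in[0,1]$ for $1\le h\le H$. The dimension $d$ is arbitrary. A *model* is a tuple $\theta=(P_0,\dots,P_{H-1})$ of $SA\times S$ stochastic matrices. An episode starts from a fixed dummy pair $(s_0,a_0)$, and $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. The true model $\theta^*=(P_h^*)_h$ is unknown and arbitrary.

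A *view* is a set $J\subseteq[d]$, and the observation matrix $\Pi_J$ selects the coordinates in $J$. The $J$-history is
$$\tau_h=(\Pi_Js_1,a_1,\dots,\Pi_Js_h,a_h).$$
A $J$-*policy* chooses $a_h$ as a function of $\tau_{h-1}$ and $\Pi_Js_h$. Let $V_\theta(\pi)$ be the expected total reward of $\pi$, and let $V_J^*$ be the maximum of $V_{\theta^*}$ over $J$-policies.

Every finite POMDP arises in this way, by placing its observation and its hidden state in different coordinates. Unknown rewards with finitely many values can be stored in a coordinate that everyone sees.

Agents $i=1,\dots,N$ arrive in order. Agent $i$ has a permanent view $I_i$ and its own copy of the environment.

**Definition 1 (Adjacency Kernel).** For strings $x,y$ of length $d$, let $D(x,y)=\{j:x_j\ne y_j\}$ and $\rho(x,y)=|D(x,y)|$. For $p\in(0,1/2]$, the adjacency kernel of a finite set $C$ of strings is the matrix
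$$K_C=\big((1-p)^{\rho(x,y)}\big)_{x,y\in C}.$$

Throughout, $c=\log_2(1/p)\ge1$ and $\Lambda=S^{c}$.

### B. Reciprocal Episodes

Let $X$ be either $\mathcal S$ or $\mathcal S^2$. We read a pair $(s,s')$ as the string whose $j$-th symbol consists of the $j$-th coordinates of $s$ and $s'$.

**Definition 2 (Reciprocal Episode).** Fix a $J$-policy $\pi_J$ for every view $J$. An agent with view $I$ draws $W$ uniformly from
$$\mathcal W(I)=\{I\cap D(x,y):x,y\in X\},$$
and plays one episode with $\pi_{I\setminus W}$. Its *record* is $Z=(I,W,(\Pi_Is_h,a_h)_{h\le H})$.

Thus the coordinates in $W$ are recorded but do not affect the actions.

**Remark 1.** Let $\mathcal S=\{0,e_1,\dots,e_d\}$ describe a road with at most one obstacle. An agent with view $J\neq[d]$ can never observe that the road is empty. However, under $\pi_J$,
$$\Pr(s_h=0)=\Pr(\Pi_Js_h=0)-\sum_{j\notin J}\Pr(s_h=e_j).$$
An agent with view $J\cup\{j\}$ can measure the $j$-th term by following $\pi_J$. When $d$ is large, the same $J$ will hardly ever occur twice, so such identities must be used on average over $J$.

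The likelihood of a record is
$$\ell_\theta(Z)=\sum\prod_{h=0}^{H-1}P_h(s_{h+1}\mid s_h,a_h),$$
where the sum runs over the state sequences consistent with $Z$.

> **Algorithm 1: Optimistic PR**
>
> **Require:** $N$ and $\delta\in(0,1)$. Set $\beta=HS^2A\ln(NHS+1)+\ln(2/\delta)+1$.
>
> For $i=1,\dots,N$:
> 1. Let $\Theta_i$ contain the models whose log-likelihood $\sum_{l<i}\ln\ell_\theta(Z_l)$ is within $\beta$ of the maximum.
> 2. For each view $J$, define $(\theta_{i,J},\pi_{i,J})$ as a maximizer of $V_\theta(\pi)$ over $\theta\in\Theta_i$ and $J$-policies $\pi$, with ties broken by a fixed rule.
> 3. Agent $i$ keeps $\pi_{i,I_i}$ as its learned policy.
> 4. Agent $i$ plays one reciprocal episode for $(\pi_{i,J})_J$ with $X=\mathcal S$, and publishes its record $Z_i$.

Only two of the maximizations in step 2 are carried out. We measure performance by
$$\mathrm{Gap}_N=\frac1N\sum_{i=1}^N\mathbb E_{J\sim\mathcal D_i}\big[V_J^*-V_{\theta^*}(\pi_{i,J})\big],$$
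where $\mathcal D_i$ is the law of $I_i$ given the past. The $i$-th term is the expected suboptimality of the policy that agent $i$ keeps. Reward forgone during its one reciprocal episode is not counted.

### C. Theoretical Analysis

We need one assumption, which concerns only the views.

**Assumption 1 (Diversity).** Every $\mathcal D=\mathcal D_i$ satisfies
$$\mathcal D(J\cup\{j\})\ge\frac p{1-p}\,\mathcal D(J)\qquad\text{for all }J\text{ and }j\notin J.\tag{1}$$

**Remark 2.** Condition (1), called insertion tolerance in percolation theory, says that each coordinate is seen with probability at least $p$ given the rest of the view. It holds if an adversary picks a view and each missing coordinate is then added independently with probability $p$.

The condition does not provide a fully informed agent. If the coordinates in Remark 1 are seen independently with probability $p$, the chance that some agent can distinguish all states is at most $Np^d$.

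The first lemma shows that the adjacency kernel is stably invertible in every dimension.

**Lemma 1.** For every set $C$ of $m$ strings and every $g\in\mathbb R^C$, we have $g^TK_Cg\ge m^{-c}\|g\|_2^2$.

We use this inverse to build an estimator. Fix a step $h$. Let $z=s_h$ if $X=\mathcal S$, and $z=(s_h,s_{h+1})$ if $X=\mathcal S^2$. Let $f(J,\tau,y)\in[-1,1]$ be any function of a view, a complete $J$-history and a point $y\in X$. Given a record, let $J=I\setminus W$, let $\tau$ be its $J$-history, and put
$$C=\{y\in X:D(z,y)\cap J=\emptyset\},\qquad g=K_C^{-1}\big(f(J,\tau,y)\big)_{y\in C},$$
$$F(Z)=|\mathcal W(I)|\,\frac{\mathcal D(J)}{\mathcal D(I)}\,(-p)^{|W|}\sum_{y\in C:\ W\subseteq D(z,y)}g(y).\tag{2}$$
Only the coordinates of $z$ in $I$ enter (2), so $F$ is a function of the record.

**Lemma 2 (Reciprocity Identity).** Let $\mathcal D$ satisfy (1), let $m=|X|$, and let $Z$ be the record of a reciprocal episode with $I\sim\mathcal D$. For every model $\theta$,
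$$\mathbb E_\theta F=\mathbb E_{J\sim\mathcal D}\,\mathbb E_\theta^{\pi_J}f(J,\tau,z),\qquad\mathbb E_\theta F^2\le m^{6+c},\qquad|F|\le m^{3+c}.$$

Lemma 2 gives access to the hidden state along the trajectories that agents would generate for themselves. The view on the right has the original law $\mathcal D$, although the acting agent discarded coordinates. This leads to our main theorem.

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Gap}_N\le36H^2S^5A^2\ln(N+1)\sqrt{\Lambda\beta/N}.$$
Hence $N=\tilde O\big(S^{\log_2(1/p)+12}A^5H^5/\varepsilon^2\big)$ agents, with one episode each, achieve $\mathrm{Gap}_N\le\varepsilon$.

The bound does not involve $d$, and the algorithm uses neither $p$ nor $\mathcal D_i$. The same proof applies if each agent has its own fixed reward function. It also applies if step 2 and $V_J^*$ are restricted to a subclass of $J$-policies, such as memoryless ones.

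Next, we show when reciprocity cannot help.

**Theorem 2.** Let $J,U\subseteq[d]$ be disjoint, with $U\ne\emptyset$, and let $L\ge1$. There are $2^L$ models with common states and rewards, and with
$$S=2^{|U|}(|J|+1),\qquad A=2,\qquad H=(|J|+1)L+1,$$
that have the following properties.

1. In each model, $V_I^*=1$ for every $I\supseteq J$.
2. Draw the model uniformly, and suppose that no agent's view contains $J\cup U$. After $T$ episodes in total, the policy output by any given agent has expected value at most $(T+1)2^{-L}$. This holds with unrestricted communication, even if rewards are revealed.

**Corollary 1.** Let $\mathcal S=\{0,1\}^k$, $A=2$ and $H\ge3$, and let each agent see each coordinate independently with probability $p$. Every protocol with $N\le\Lambda/4$ agents and fewer than $2^{H-3}$ episodes has expected average suboptimality at least $1/2$ on some model.

Corollary 1 shows that the exponent $\log_2(1/p)$ in Theorem 1 is exact up to an additive constant. Below the threshold, polynomially many extra episodes cannot replace the missing agents.

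**Remark 3.** Seeing almost everything is no substitute for Assumption 1. Suppose that every agent misses exactly one coordinate, as in some tabular experiments of [1]. Take $U=\{j\}$ and $J=[d]\setminus\{j\}$ in Theorem 2. The result is an MDP with $2d$ states in which the agents that miss $j$ need $2^{\Omega(H/d)}$ episodes in total, however many agents take part.

**Remark 4.** Sharing self-interested experience is not enough either. Let the first action choose between two branches. One pays $1$ for repeating $L$ random bits shown on coordinate $j$. The other is the instance of Theorem 2 with $J=\emptyset$ and $U=\{j\}$, and pays $1/2$. An agent that sees $j$ and acts optimally for itself never enters the second branch. Its records are then useless to the others, who still need $\Omega(2^L)$ episodes.

## IV. Policy Reciprocity with a Planner

Algorithm 1 optimizes over a likelihood region. Some computational difficulty is unavoidable, since planning in a known POMDP is PSPACE-hard [16]. In this section we show that planning is the only such difficulty, provided that $p$ and the ratios $\mathcal D_i(J)/\mathcal D_i(I)$ are known.

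Take $X=\mathcal S^2$. For $0\le h<H$, let $F_{i,h}(s,a,s')$ be the statistic (2) of agent $i$ for
$$f(J,\tau,y)=\mathbb 1[y=(s,s'),\ a_h=a].$$
It acts as a signed count of a transition that the agent may be unable to recognize.

> **Algorithm 2: Count-based PR**
>
> **Require:** $N$, $\delta$, $p$. Set $\iota=\ln(2HS^2A/\delta)$ and $\xi=S^7(\Lambda\sqrt{2N\iota}+\Lambda^2\iota)$.
>
> For $i=1,\dots,N$:
> 1. Set $\hat n_{i,h}(s,a,s')=\max\{0,\sum_{l<i}F_{l,h}(s,a,s')\}$ and $\hat n_{i,h}(s,a)=\sum_{s'}\hat n_{i,h}(s,a,s')$.
> 2. Normalize these counts to obtain a model $\hat\theta_i$, using any distribution for an empty row. Set $b_{i,h}(s,a)=\xi/\max\{\xi,\hat n_{i,h}(s,a)\}$ for $h<H$, and $b_{i,H}=0$.
> 3. Define $\pi_{i,J}$ as an optimal $J$-policy for $\hat\theta_i$ with rewards $r_h+Hb_{i,h}$, with ties broken by a fixed rule.
> 4. Agent $i$ keeps $\pi_{i,I_i}$, plays one reciprocal episode, and adds its counts to the shared table.

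**Theorem 3.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Gap}_N\le12H^3SA\,\xi\ln(N+1)/N.$$
Hence $N=\tilde O(\Lambda^2S^{16}A^2H^6/\varepsilon^2)$ agents achieve $\mathrm{Gap}_N\le\varepsilon$. Each agent makes two planning calls and $\mathrm{poly}(S,A,H,d)$ other arithmetic operations.

## Appendix A. Some Existing Results

**Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $t$ with probability at most $1/t$.

**Freedman's inequality [17].** Let a martingale start at $0$, have increments of absolute value at most $R$, and have total conditional variance at most $V$. With probability at least $1-2e^{-\iota}$, its absolute value never exceeds $\sqrt{2V\iota}+2R\iota/3$.

**Barycentric spanners [18].** For every norm on $\mathbb R^n$, the unit ball contains vectors $v_1,\dots,v_n$ such that every $w$ equals $\sum_k\lambda_kv_k$ with all $|\lambda_k|\le\|w\|$.

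## Appendix B. Proof of Main Results

### A. Proof of Theorem 1

Let $\mathbb P_{i,\theta}$ be the law of a record generated from $\mathcal D_i$, $(\pi_{i,J})_J$ and $\theta$. Write
$$\mathrm{Hel}_i(\theta)=\big\|\sqrt{\mathbb P_{i,\theta}}-\sqrt{\mathbb P_{i,\theta^*}}\big\|_2.$$
We use two further lemmas. They are versions of the likelihood and eluder-type bounds of [7], and are proved in Appendix C.

**Lemma 3.** With probability at least $1-\delta$, for every $i\le N$ we have $\theta^*\in\Theta_i$, and $\sum_{l<i}\mathrm{Hel}_l(\theta)^2\le8\beta$ for all $\theta\in\Theta_i$.

**Lemma 4.** Let $q_1,\dots,q_N$ be seminorms on $\mathbb R^n$ with $q_i\le\|\cdot\|_\infty$. Put
$$\|w\|_{(i)}=\|w\|_\infty+\sum_{l<i}q_l(w),\qquad\kappa_i=\max_{\|w\|_{(i)}\le1}q_i(w).$$
Then $\sum_{i\le N}\kappa_i\le6n\ln(N+1)$.

We work on the event of Lemma 3.

*Step 1: one-step errors.* Fix a $J$-policy $\pi$ and a model $\theta$. Let $\nu_h^\theta(\tau_h)\in\mathbb R^{SA}$ be the row vector with entries $\Pr_\theta^\pi(\tau_h,\,s_h=s,\,a_h=a)$, and write $\nu_h^*=\nu_h^{\theta^*}$. For $h=0$ it is the unit vector at $(s_0,a_0)$. Define
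$$\Delta_h(\theta,\pi)=\sum_{\tau_h}\|\nu_h^\theta(\tau_h)-\nu_h^*(\tau_h)\|_1,\qquad e_h(\theta,\pi)=\sum_{\tau_h}\|\nu_h^*(\tau_h)(P_h-P_h^*)\|_1.$$

The observation and the policy are deterministic, so $(\tau_h,s_{h+1})$ and $(\tau_{h+1},s_{h+1})$ determine each other. Therefore
$$\Delta_{h+1}=\sum_{\tau_h}\big\|(\nu_h^\theta-\nu_h^*)P_h+\nu_h^*(P_h-P_h^*)\big\|_1.$$
Since $P_h$ is stochastic, $|\Delta_{h+1}-e_h|\le\Delta_h$. Together with $\Delta_0=0$, this gives
$$e_h\le\Delta_h+\Delta_{h+1},\qquad V_\theta(\pi)-V_{\theta^*}(\pi)\le\frac12\sum_{h=1}^H\Delta_h\le\frac H2\sum_{h=0}^{H-1}e_h.\tag{3}$$

*Step 2: records control these errors.* Fix $l$, $\theta$ and $h\ge1$. Apply Lemma 2 with $X=\mathcal S$ and
$$f(J,\tau,s)=\operatorname{sign}\big(\Pr\nolimits_\theta^{\pi_{l,J}}(\tau_h,s_h=s)-\Pr\nolimits_{\theta^*}^{\pi_{l,J}}(\tau_h,s_h=s)\big).$$
The same statistic $F$ is unbiased under both models. By the Cauchy–Schwarz inequality,
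$$\begin{aligned}\mathbb E_{J\sim\mathcal D_l}\Delta_h(\theta,\pi_{l,J})&=\mathbb E_\theta F-\mathbb E_{\theta^*}F\\&\le\mathrm{Hel}_l(\theta)\Big(\sqrt{\mathbb E_\theta F^2}+\sqrt{\mathbb E_{\theta^*}F^2}\Big)\le2S^3\sqrt\Lambda\,\mathrm{Hel}_l(\theta).\end{aligned}$$
Combining this with (3) and Lemma 3, every $\theta\in\Theta_i$ and $0\le h<H$ satisfy
$$\sum_{l<i}\mathbb E_{J\sim\mathcal D_l}\,e_h(\theta,\pi_{l,J})\le4S^3\sqrt{8\Lambda\beta N}.\tag{4}$$

*Step 3: transfer between views.* Fix $h$ and put $n=SA$. For $w\in\mathbb R^n$, let
$$q_i(w)=\mathbb E_{J\sim\mathcal D_i}\sum_{\tau_h}|\nu_h^*(\tau_h)\,w|,$$
where $\nu_h^*$ is computed under $\pi_{i,J}$. This is a seminorm bounded by $\|w\|_\infty$. All views act on the same space $\mathbb R^n$, which is why their number does not matter.

Let $w^\theta_{s'}$, $s'\in\mathcal S$, be the columns of $P_h-P_h^*$. By (4), every $\theta\in\Theta_i$ satisfies
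$$\sum_{s'}\|w_{s'}^\theta\|_{(i)}\le S+4S^3\sqrt{8\Lambda\beta N}\le M:=12S^3\sqrt{\Lambda\beta N}.$$

The optimistic model $\theta_{i,J}$ varies with $J$, so we need a bound that is uniform over $\Theta_i$. Take a barycentric spanner $v_1,\dots,v_n$ for $\|\cdot\|_{(i)}$. For every row vector $\nu$ and every $\theta\in\Theta_i$,
$$\sum_{s'}|\nu w_{s'}^\theta|\le M\sum_k|\nu v_k|.$$
It follows that
$$\mathbb E_{J\sim\mathcal D_i}\,e_h(\theta_{i,J},\pi_{i,J})\le M\sum_kq_i(v_k)\le Mn\kappa_i.$$
By Lemma 4, the sum of these terms over $i$ is at most $6Mn^2\ln(N+1)$.

*Step 4: optimism.* Since $\theta^*\in\Theta_i$, we have $V_J^*\le V_{\theta_{i,J}}(\pi_{i,J})$. Now (3) and Step 3 yield
$$N\,\mathrm{Gap}_N\le\frac H2\cdot H\cdot6Mn^2\ln(N+1)=36H^2S^5A^2\sqrt{\Lambda\beta N}\,\ln(N+1).\qquad\blacksquare$$

### B. Proof of Theorem 2

A state holds a vector $u\in\{0,1\}^U$ on $U$, either $0$ or a unit vector on $J$, and zeros elsewhere. Each step $h<H$ has a correct action $a_h^\circ\in\{0,1\}$.

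- The first $|J|L$ steps form a *gate*, with $L$ steps assigned to each $j\in J$. At such a step, $a_h^\circ$ is a fresh fair bit, and the $J$-part of the state is $a_h^\circ e_j$.
- The next $L$ steps form a *lock*. The $J$-part is $0$ from here on, and the correct actions spell a secret $\sigma\in\{0,1\}^L$, which indexes the model.

The vector $u_1$ is uniform among vectors of even parity. If $u_h$ is even and $a_h=a_h^\circ$, then $u_{h+1}$ is a fresh uniform even vector. Otherwise it is a fresh uniform odd vector. The only reward is $1$ at step $H$, paid if $u_H$ is even. An agent that sees $J$ can repeat the gate bits and then play $\sigma$, which proves part 1.

For part 2, treat one run of the output policy as episode $T+1$. Define a simulated environment that always pays $0$ and never uses $\sigma$.

- If $U\not\subseteq I$, it shows the gate bits as above and independent fair bits on $I\cap U$. This is the true law of the observations, because a proper subset of the bits of $u_h$ is uniform under either parity. Call the episode *bad* if its lock actions equal $\sigma$.
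- If $U\subseteq I$, it runs the true gate and makes $u_h$ odd from the first lock step on. Call the episode *bad* if all its gate actions are correct. In this case the view misses some $j\in J$, so the agent must guess $L$ unseen fair bits.

In the simulation, $\sigma$ is independent of the whole interaction. Each episode is therefore bad with probability at most $2^{-L}$. The real and simulated interactions can be coupled to agree unless a bad episode occurs. Hence episode $T+1$ pays $1$ with probability at most $(T+1)2^{-L}$. $\blacksquare$

### C. Proof of Corollary 1

Apply Theorem 2 with $J=\emptyset$, $U=[k]$ and $L=H-1$. Every view has optimal value $1$. Since $\Lambda=p^{-k}$, some agent sees all of $U$ with probability at most $Np^k\le1/4$. Otherwise, each output policy has expected value at most $2^{H-3}2^{-L}=1/4$. The expected average suboptimality is thus at least $1/2$ for a uniform secret, and hence for some secret. $\blacksquare$

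### D. Proof of Theorem 3

Let
$$\mu_{i,h}(s,a)=\mathbb E_{J\sim\mathcal D_i}\Pr\nolimits_{\theta^*}^{\pi_{i,J}}(s_h=s,a_h=a),\qquad n_{i,h}=\sum_{l<i}\mu_{l,h}.$$
By Lemma 2, $F_{i,h}(s,a,s')$ has conditional mean $\mu_{i,h}(s,a)P_h^*(s'\mid s,a)$ and conditional variance at most $S^{12}\Lambda^2$. It deviates from its mean by at most $S^6\Lambda^2+1\le\frac32S^6\Lambda^2$.

Truncation at zero cannot increase the error. So Freedman's inequality and a union bound give, with probability at least $1-\delta$,
$$\|\hat n_{i,h}(s,a,\cdot)-n_{i,h}(s,a)P_h^*(\cdot\mid s,a)\|_1\le\xi\qquad\text{for all }i,h,s,a.$$
On this event, $|\hat n_{i,h}(s,a)-n_{i,h}(s,a)|\le\xi$. By the triangle inequality, corresponding rows of $\hat\theta_i$ and $\theta^*$ are then within total variation distance $b_{i,h}(s,a)$.

Fix $i$ and put $B_\theta(\pi)=\mathbb E_\theta^\pi\sum_{h=0}^{H-1}b_{i,h}(s_h,a_h)$. Run $\pi$ in both models, coupling each transition maximally until the first disagreement. The trajectories differ with probability at most $\min\{B_{\hat\theta_i}(\pi),B_{\theta^*}(\pi)\}$. The total reward lies in $[0,H]$, and with bonuses in $[0,H+H^2]$. Hence
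$$V_{\theta^*}(\pi)\le V_{\hat\theta_i}(\pi)+HB_{\hat\theta_i}(\pi)\le V_{\theta^*}(\pi)+3H^2B_{\theta^*}(\pi).$$
The policy $\pi_{i,J}$ maximizes the middle expression over $J$-policies, so
$$N\,\mathrm{Gap}_N\le3H^2\sum_{h,s,a}\sum_i\mu_{i,h}(s,a)\,b_{i,h}(s,a).$$

Fix $(h,s,a)$ and drop it from the notation. Since $\xi\ge1$,
$$n_{i+1}+\xi\le\hat n_i+2\xi+1\le4\max\{\xi,\hat n_i\}.$$
Therefore
$$\sum_i\mu_ib_i\le4\xi\sum_i\frac{n_{i+1}-n_i}{n_{i+1}+\xi}\le4\xi\ln(N+1).$$
Summing over the $HSA$ triples proves the bound. Finally, $\mathcal W(I)$ has at most $S^4$ members, and (2) inverts a matrix of order at most $S^2$, which gives the operation count. $\blacksquare$

## Appendix C. Proof of Lemmas

### A. Proof of Lemma 1

We use induction on the string length. Length zero is trivial. Split $C$ by its last symbol into nonempty parts of sizes $\alpha_km$. Let $g_k$ be the restriction of $g$ to part $k$, viewed as a function of the prefix and extended by zero. With $K'$ the kernel on prefixes,
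$$g^TK_Cg=p\sum_kg_k^TK'g_k+(1-p)\Big(\sum_kg_k\Big)^TK'\Big(\sum_kg_k\Big).$$
The function $g_k$ has at most $\alpha_km$ nonzero entries, and $\sum_kg_k$ has at most $m$. By the induction hypothesis,
$$m^c\,g^TK_Cg\ge p\sum_k\alpha_k^{-c}\|g_k\|_2^2+(1-p)\Big\|\sum_kg_k\Big\|_2^2.$$
Treating each prefix separately, it suffices to prove, for all real $t_k$, that
$$\sum_k(p\alpha_k^{-c}-1)t_k^2+(1-p)\Big(\sum_kt_k\Big)^2\ge0.\tag{5}$$

With a single part, the left side is zero. If all $\alpha_k\le1/2$, every coefficient is nonnegative, because $p2^c=1$.

Otherwise, say $\alpha_1\in(1/2,1)$. Put $\bar\alpha=1-\alpha_1$ and $\bar t=\sum_{k>1}t_k$. The function $a\mapsto a(pa^{-c}-1)$ is decreasing, and it is nonnegative at $\bar\alpha$. By the Cauchy–Schwarz inequality,
$$\sum_{k>1}(p\alpha_k^{-c}-1)t_k^2\ge\bar\alpha(p\bar\alpha^{-c}-1)\sum_{k>1}\frac{t_k^2}{\alpha_k}\ge(p\bar\alpha^{-c}-1)\bar t^{\,2}.$$
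So the left side of (5) is at least
$$p(\alpha_1^{-c}-1)t_1^2+p(\bar\alpha^{-c}-1)\bar t^{\,2}+2(1-p)t_1\bar t.$$

Since $(1-p)/p=2^c-1$, this form is nonnegative if $(\alpha_1^{-c}-1)(\bar\alpha^{-c}-1)\ge(2^c-1)^2$. With $\lambda=\bar\alpha/\alpha_1$, that product equals
$$c^2\int_0^1(1+v\lambda)^{c-1}dv\int_0^1(1+v/\lambda)^{c-1}dv\ \ge\ c^2\Big(\int_0^1(1+v)^{c-1}dv\Big)^2=(2^c-1)^2.$$
Here we used the Cauchy–Schwarz inequality, $(1+v\lambda)(1+v/\lambda)\ge(1+v)^2$ and $c\ge1$. $\blacksquare$

### B. Proof of Lemma 2

Iterating (1) gives $\mathcal D(J\cup W)\ge(\frac p{1-p})^{|W|}\mathcal D(J)$ for disjoint $J,W$. Consequently, for such $J,W$ and for any $E\subseteq[d]$,
$$p^{|W|}\mathcal D(J)\le\mathcal D(J\cup W),\qquad\Pr_{J\sim\mathcal D}(J\cap E=\emptyset)\le(1-p)^{|E|}.\tag{6}$$
The second bound follows by summing the iterated inequality over $W\subseteq E$ and over $J$ disjoint from $E$.

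Given $(I,W)$, the law of the trajectory depends only on $J=I\setminus W$. The objects $C$ and $g$ depend only on $J$ and the trajectory. For every $W\subseteq[d]$, define
$$G_W=\sum_{y\in C:\ W\subseteq D(z,y)}g(y).$$

*Mean.* The pair $(I,W)$ has probability $\mathcal D(I)/|\mathcal W(I)|$. Hence
$$\mathbb E_\theta F=\sum_{J,W}\mathcal D(J)(-p)^{|W|}\,\mathbb E_\theta^{\pi_J}G_W,\tag{7}$$
where the sum is over disjoint pairs with $W\in\mathcal W(J\cup W)$ and $\mathcal D(J\cup W)>0$.

All other pairs would contribute zero. Indeed, suppose that $\mathcal D(J)>0$ and $G_W\ne0$ on some trajectory. Then $W\subseteq D(z,y)$ for some $y$ with $D(z,y)\cap J=\emptyset$. So $W$ is disjoint from $J$, and
$$W=(J\cup W)\cap D(z,y)\in\mathcal W(J\cup W).$$
Also $\mathcal D(J\cup W)>0$ by (6).

We may therefore sum (7) over all $J$ and $W$. The binomial theorem gives
$$\sum_W(-p)^{|W|}G_W=\sum_{y\in C}(1-p)^{\rho(z,y)}g(y)=(K_Cg)(z)=f(J,\tau,z),$$
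which proves the identity.

*Second moment.* By $|\mathcal W(I)|\le m^2$ and (6),
$$\mathbb E_\theta F^2\le m^2\,\mathbb E_{J\sim\mathcal D}\,\mathbb E_\theta^{\pi_J}\sum_Wp^{|W|}G_W^2.\tag{8}$$

Fix $J$ and a trajectory. Let an auxiliary set $R$ contain each coordinate independently with probability $p$. Group the points of $C$ that agree on $R$, and let $g_R$ be the vector of the sums of $g$ over these groups. Two points $x,y$ fall in the same group with probability $(1-p)^{\rho(x,y)}$. Writing $f$ also for the vector $K_Cg$, Lemma 1 gives
$$\mathbb E_R\|g_R\|_2^2=g^TK_Cg=f^TK_C^{-1}f\le m^{1+c}.$$

If $W\subseteq R$, then $G_W$ is a sum of at most $m$ entries of $g_R$, so $G_W^2\le m\|g_R\|_2^2$. Also, $\Pr(R\cap E=W)\ge p^{|W|}(1-p)^{|E|}$ whenever $W\subseteq E$. Therefore
$$\begin{aligned}\sum_Wp^{|W|}G_W^2&\le\sum_{y\in C}\ \sum_{W\subseteq D(z,y)}p^{|W|}G_W^2\\&\le\sum_{y\in C}(1-p)^{-\rho(z,y)}\,\mathbb E_R\,G_{R\cap D(z,y)}^2\ \le\ m^{2+c}\,\Gamma(J),\end{aligned}$$
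where
$$\Gamma(J)=\sum_{x,y\in X}\mathbb 1[D(x,y)\cap J=\emptyset]\,(1-p)^{-\rho(x,y)}.$$
This quantity does not depend on the trajectory, and (6) gives $\mathbb E_{J\sim\mathcal D}\Gamma(J)\le m^2$. Substituting into (8) yields $\mathbb E_\theta F^2\le m^{6+c}$.

*Range.* By (6) and Lemma 1, $|F|\le m^2\|g\|_1\le m^{5/2}\|g\|_2\le m^{3+c}$. $\blacksquare$

### C. Proof of Lemma 3

Round every entry of $\theta$ up to a multiple of $1/(NHS)$, and call the result $\bar\theta$. There are at most $(NHS+1)^{HS^2A}=\delta e^{\beta-1}/2$ rounded tuples. The law $\mathbb P_{l,\theta}$ is $\ell_\theta$ times a factor independent of $\theta$, so the same formula defines a measure $\mathbb P_{l,\bar\theta}\ge\mathbb P_{l,\theta}$. Its mass is at most
$$\Big(1+\frac1{NH}\Big)^H\le e^{1/N}\le1+\frac2N.$$

Let $Y_l=\ell_{\bar\theta}(Z_l)/\ell_{\theta^*}(Z_l)$ and $\eta_l=1-\sum_Z\sqrt{\mathbb P_{l,\bar\theta}(Z)\mathbb P_{l,\theta^*}(Z)}$. Given the past, $\mathbb EY_l\le e^{1/N}$ and $\mathbb E\sqrt{Y_l}=1-\eta_l\le e^{-\eta_l}$. Thus $\prod_lY_le^{-1/N}$ and $\prod_l\sqrt{Y_l}\,e^{\eta_l}$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-\delta$, all $\bar\theta$ and $i\le N$ satisfy
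$$\sum_{l<i}\ln Y_l\le\beta,\qquad\sum_{l<i}\Big(\eta_l+\frac12\ln Y_l\Big)\le\beta-1.$$

Since $\ell_\theta\le\ell_{\bar\theta}$, the first bound shows that $\theta^*\in\Theta_i$. If $\theta\in\Theta_i$, then $\sum_{l<i}\ln Y_l\ge-\beta$, so $\sum_{l<i}\eta_l\le\frac32\beta-1$. Moreover,
$$\big\|\sqrt{\mathbb P_{l,\bar\theta}}-\sqrt{\mathbb P_{l,\theta^*}}\big\|_2^2\le2\eta_l+\frac2N,\qquad\big\|\sqrt{\mathbb P_{l,\bar\theta}}-\sqrt{\mathbb P_{l,\theta}}\big\|_2^2\le\frac2N.$$
Hence $\mathrm{Hel}_l(\theta)^2\le4\eta_l+8/N$, and the sum over $l<i$ is at most $6\beta+4\le8\beta$. $\blacksquare$

### D. Proof of Lemma 4

Let $\Phi_i=\int_{\mathbb R^n}e^{-\|w\|_{(i)}}dw$, and let $\mathbb E$ denote expectation under the density $e^{-\|w\|_{(i)}}/\Phi_i$. With $\phi=1-e^{-q_i}$, we have $\Phi_{i+1}/\Phi_i=1-\mathbb E\phi(w)$.

Choose $v$ with $\|v\|_{(i)}\le1$ and $q_i(v)=\kappa_i\le1$. Since $q_i(w)+q_i(w+v)\ge\kappa_i$ and $t\mapsto1-e^{-t}$ is subadditive,
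$$\phi(w)+\phi(w+v)\ge1-e^{-\kappa_i}\ge(1-1/e)\kappa_i.$$
A shift by $v$ changes the density by a factor of at most $e$, so $\mathbb E\phi(w+v)\le e\,\mathbb E\phi(w)$. It follows that
$$\mathbb E\phi(w)\ge\frac{1-1/e}{1+e}\,\kappa_i\ge\frac{\kappa_i}6.$$
Thus $\Phi_{N+1}\le\Phi_1\exp(-\sum_i\kappa_i/6)$. On the other hand, $\|w\|_{(N+1)}\le(N+1)\|w\|_\infty$ gives $\Phi_{N+1}\ge(N+1)^{-n}\Phi_1$. Comparing the two bounds proves the lemma. $\blacksquare$

## Conclusions

We have shown that mismatched observations can reduce the sample complexity of partially observable RL from exponential to polynomial, provided that agents act on behalf of less informed peers. The population size at which this happens is $S^{\log_2(1/p)}$, up to a fixed polynomial in $S$, $A$, $H$ and $1/\varepsilon$, which we have not optimized. Our results assume a known state set, noiseless coordinates and separate copies of the environment. We leave open whether the same threshold holds for unknown state sets or noisy sensors, and whether an algorithm that uses only a planner can attain it.
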